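# Planted-Clique Hardness of Robust Sparse Recovery Below the Sharp RIP Bound for Greedy Atom Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guarantees for generalized Orthogonal Matching Pursuit (gOMP) usually rest on showing that a list of the most correlated atoms contains a correct one. We show, assuming the k-partite planted clique conjecture, that this property does not make robust recovery tractable. Fix a rational $t\ge2$ and consider the Restricted Isometry Property (RIP) of order $tK$. We first find the sharp bound $\delta^*(t)$ below which a list of $O(K)$ atoms contains a correct atom, provided only correct atoms have been projected out. Below this bound, a tree search recovers every $K$-sparse signal in time $2^{O(K)}\mathrm{poly}(m,n)$. Our main result is that, under the conjecture, there is a constant strictly below $\delta^*(t)$ at which no polynomial-time algorithm can recover all such signals while tolerating a fixed positive relative noise level. For $t=2$, hardness holds at $\delta_{2K}\le0.744$, whereas $\delta^*(2)=(7+4\sqrt2)/17=0.7445\ldots$ and $\ell_1$ minimization succeeds below $1/\sqrt2=0.7071\ldots$.**

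***Index Terms*—Compressive sensing, computational complexity, orthogonal matching pursuit, planted clique, restricted isometry property.**

## I. Introduction

The gOMP algorithm [1] estimates a $K$-sparse vector $\mathbf x\in\mathbb R^n$ from

$$\mathbf y=\mathbf{\Phi x}+\mathbf e,$$

where $\mathbf\Phi$ is a real $m\times n$ matrix and $\mathbf e$ is noise. Each iteration selects the $N$ columns (atoms) of $\mathbf\Phi$ most correlated with the current residual. Its analysis relies on the following property.

*Definition 1:* The RIP constant $\delta_s$ of $\mathbf\Phi$ is the least $\delta\geq 0$ such that

$$(1-\delta)\|\mathbf u\|^2\le\|\mathbf{\Phi u}\|^2\le(1+\delta)\|\mathbf u\|^2$$

for every $s$-sparse $\mathbf u$.

Satpathi, Das and Chakraborty [2] proved that, without noise, every selection contains a correct atom if $\delta_{NK+1}<\sqrt N/(\sqrt K+\sqrt N)$. The right side was later raised to $\sqrt{N/(K+N)}$ [3], [4]. For the first selection, order $K+N$ suffices, and this bound is then sharp [3]. Writing $K+N=tK$, it becomes

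$$\rho=\sqrt{1-1/t}.$$

For $t\ge4/3$, this is also the sharp bound for $\ell_1$ minimization [5], [6].

Behind these improvements lies a question about all algorithms: how large can the RIP constant be before efficient recovery becomes impossible? For $t\ge2$, uniqueness needs only $\delta_{tK}<1$. The agreement of the two bounds above suggests that recovery remains efficient for as long as correlations can locate correct atoms.

In this letter, we determine where selection stops working and show that hardness begins earlier. If the RIP order is held at $tK$ while the list length is allowed to be any constant multiple of $K$, the sharp bound for selection is

$$\delta^*(t)=\frac{1+\rho}{3-\rho}. \tag{1}$$

Below it, a tree search achieves robust recovery with only $2^{O(K)}$ least squares fits (Theorem 1). Nevertheless, under the k-partite planted clique conjecture, robust recovery has no polynomial-time algorithm at some constant strictly below (1), for every rational $t\ge2$ (Theorem 2). Under the same conjecture, the $\ell_1$ bound on $\delta_{2K}$ therefore cannot be improved by $0.037$ or more by any robust polynomial-time method.

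The published hardness results known to us address different tasks. Certifying the RIP is hard under planted-subgraph or low-degree assumptions [7]–[9]. Lower bounds for sparse regression concern prediction error on poorly conditioned designs [10], or the number of samples needed with correlated Gaussian designs [11], [12]. We borrow the idea of hiding a sparse direction of small energy from [9], [11], [12]. Tuples of vertices are a familiar device in planted clique reductions [13]. Here the constructed matrix must satisfy a prescribed RIP bound *on the planted instance*.

## II. Notations and a Brief Review

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $T$ for the support of $\mathbf x$, and $\mathbf 1_S$ for the indicator of a set $S$. The vector $\mathbf u_S$ agrees with $\mathbf u$ on $S$ and vanishes elsewhere. The matrix $\mathbf P_\Lambda^\perp$ projects onto the orthogonal complement of the atoms indexed by $\Lambda$.

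Throughout, $t\ge2$ is a fixed rational number and $tK$ is an integer. We put

$$\lambda^*=\frac{1-\delta^*(t)}{1+\delta^*(t)}=\frac{1-\rho}{2},\qquad\text{so that}\qquad 4t\lambda^*(1-\lambda^*)=1. \tag{2}$$

"With high probability" means with probability tending to one.

### B. Greedy Selection and Tree Search

The gOMP retains every selected atom, so its RIP order must accommodate the wrong ones. Multipath matching pursuit [14] instead branches over the candidates. Table I gives a variant that may accept several candidates at once. If fewer than $Cj$ atoms remain, the list consists of all of them.

**TABLE I. Tree search with list parameter $C$**

| Step | Operation |
|---|---|
| Initialization | Start from $\Lambda=\emptyset$. |
| Identification | Rank the atoms outside $\Lambda$ by the magnitudes of the entries of $\mathbf\Phi^\top\mathbf P_\Lambda^\perp\mathbf y$. |
| Branching | For each $1\le j\le K-\lvert\Lambda\rvert$ and each $j$-subset $J$ of the first $Cj$ atoms, visit $\Lambda\cup J$. |
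| Output | Return the least squares fit with the smallest residual among the visited sets. |

### C. Robust Recovery and the Hardness Assumption

*Definition 2:* An algorithm is *robust at $(t,\delta)$* if there is an $\eta>0$, independent of the dimensions, with the following property. Given $(\mathbf\Phi,\mathbf y,K,\epsilon)$ such that $\delta_{tK}\le\delta$ and

$$\|\mathbf y-\mathbf{\Phi x}\|\le\epsilon\le\eta\|\mathbf x\|$$

for a $K$-sparse $\mathbf x$, it returns, with probability at least $2/3$, a vector satisfying $\|\hat{\mathbf x}-\mathbf x\|\le\|\mathbf x\|/30$.

Any guarantee of the usual form $\|\hat{\mathbf x}-\mathbf x\|\le C'\epsilon$ implies robustness, however large the constant $C'$ is.

We use the k-partite planted clique conjecture of Brennan and Bresler [15] in the following form.

*Conjecture 1:* Fix $\gamma\in(0,1)$ and take $\lfloor R^{1-\gamma}\rfloor$ known disjoint parts, each with $R$ vertices. In the null model, all edges are present independently with probability $1/2$. In the planted model, one uniformly random vertex from each part is also chosen, and the chosen vertices are made into a clique. No randomized polynomial-time test distinguishes the two models with vanishing error as $R\to\infty$.

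## III. The Selection Bound and Hardness Below It

We need two lemmas. The first gives an ideal quadratic form, which depends on the unknown signal. The second lets us imitate that dependence using only a graph.

Split the atoms into a short list $Z_0$ and a pool $Z_1$, with $|Z_0|=K/(4q)$. Let $\mathbf x\in\{0,1\}^n$ have $K/4$ ones in $Z_0$ and $3K/4$ ones in $Z_1$. Put $\mathbf w=\mathbf x-q\mathbf 1_{Z_0}$, and let $\ell(\mathbf u)$ be the mean of $\mathbf u$ on $T\cap Z_1$. With $\mathbf a=a_0\mathbf 1_{Z_0}+a_1\mathbf 1_{Z_1}$, define

$$\mathcal E(\mathbf u)=\frac{\langle\mathbf a,\mathbf u\rangle^2}{K}+\sum_{c=0}^1 b_c\left\|(\mathbf u-\ell(\mathbf u)\mathbf w)_{Z_c}\right\|^2, \tag{3}$$

where $a_1=1/\sqrt{2t}$ and $b_1=1/2$.

*Lemma 1:* (a) There exist $a_0>0$, $b_0\in(1/2,1)$, a rational $q\in(0,1/2)$ and $\lambda>\lambda^*$, depending only on $t$, such that

$$\lambda\|\mathbf u\|^2\le\mathcal E(\mathbf u)\le\|\mathbf u\|^2 \tag{4}$$

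for every $tK$-sparse $\mathbf u$. For $t=2$, one may take $\lambda=0.1468$.

(b) If instead $Z_0$ is empty and all $K$ ones lie in $Z_1$, then (4) holds with $\lambda=\lambda^*$.

*Proof:* See Appendix A. □

Next, fix an integer $H\geq 2$ and take a graph as in Conjecture 1 with $\gamma=1/(10H)$. Form $(H+1)(H+2)/2$ disjoint groups of vertices, each consisting of $k=\Theta(R^{1-\gamma})$ whole parts.

Assign $h+1$ groups to layer $h$, for $0\le h\le H$, and let $\mathcal J_h$ be their Cartesian product. Let $\mathbf X_h$ indicate the $k^{h+1}$ tuples in $\mathcal J_h$ whose vertices are all planted. Write $s_{iv}=1$ for an edge and $s_{iv}=-1$ otherwise. For $h<h'$, define

$$(\mathbf M_{hh'})_{IJ}=\prod_{i\in I,\ v\in J}s_{iv},\qquad I\in\mathcal J_h,\quad J\in\mathcal J_{h'}.$$

*Lemma 2:* Fix $C_0>0$. With high probability in the planted model,

$$\left\|\mathbf M_{hh'}\mathbf u-\langle\mathbf X_{h'},\mathbf u\rangle\mathbf X_h\right\|^2=o(k^{h+h'+2})$$

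uniformly over $h<h'$ and all $\mathbf u$ with $\|\mathbf u\|\le1$ and $\|\mathbf u\|_1^2\le C_0k^{h'+1}$.

*Proof:* See Appendix B. □

We first establish the selection bound. As in [3], [5], the proof compares an upper and a lower RIP inequality.

*Theorem 1:* For every $\delta\in(0,\delta^*(t))$, there are an integer $C$ and an $\epsilon_0>0$, depending only on $t$ and $\delta$, such that the following hold whenever $\delta_{tK}\le\delta$.

(a) If $\Lambda\subsetneq T$ and $\|\mathbf e\|\le\epsilon_0\|\mathbf x_{T\setminus\Lambda}\|$, then for some $1\le j\le|T\setminus\Lambda|$, the first $Cj$ atoms in the ranking of Table I include $j$ correct atoms. In particular, a selection of $N=CK$ atoms contains a correct one.

(b) The tree search takes time $2^{O(K)}\mathrm{poly}(m,n)$ and returns $\hat{\mathbf x}$ with $\|\hat{\mathbf x}-\mathbf x\|=O(\|\mathbf e\|)$.

At $\delta=\delta^*(t)$, statement (a) fails for every $C$.

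*Proof:* Put $U=T\setminus\Lambda$, $K'=|U|$ and $t'=\lceil tK'\rceil/K'\in[t,t+1)$. Let $\mathbf A=\mathbf P_\Lambda^\perp\mathbf\Phi$.

On vectors supported outside $\Lambda$, the matrix $\mathbf A$ satisfies the RIP inequalities of order $t'K'$ with constant $\delta$. Indeed, $t'K'+|\Lambda|\le tK$, projection cannot increase a norm, and $\mathbf{Au}=\mathbf\Phi(\mathbf u-\mathbf z)$ for some $\mathbf z$ supported on $\Lambda$.

Write $\mathbf r=\mathbf P_\Lambda^\perp\mathbf y$, $\mathbf c=\mathbf A^\top\mathbf r=\mathbf\Phi^\top\mathbf r$ and $Y=\|\mathbf r\|^2$. Take $\epsilon_0$ small enough that $\theta=\sqrt{1-\delta}-\epsilon_0>\epsilon_0$. Then $\sqrt Y\ge\theta\|\mathbf x_U\|$, and

$$\|\mathbf c_U\|\|\mathbf x_U\|\ge\langle\mathbf r,\mathbf{Ax}_U\rangle\ge Y-\sqrt Y\|\mathbf e\|\ge(1-\epsilon_0/\theta)Y. \tag{5}$$

Rescale $\mathbf x$ and $\mathbf e$ so that $\|\mathbf c_U\|^2=K'$.

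Suppose (a) fails, and take $M=C-1\ge t+2$. At least $Mj$ wrong atoms precede the $j$-th correct atom in the ranking. We can therefore assign to each $i\in U$ its own $M$ wrong atoms $l$ with $|c_l|\ge|c_i|$. On these $MK'$ atoms, set $v_l=\operatorname{sgn}(c_l)|c_i|$.

For a uniformly random $j$-subset $W$ of these atoms,

$$\mathbb E\|\mathbf v_W\|^2=j,\qquad\mathbb E\langle\mathbf r,\mathbf{Av}_W\rangle\ge j.$$

The function $f(j)=\mathbb E\|\mathbf{Av}_W\|^2/j$ is affine, because single atoms and pairs are sampled with probabilities proportional to $j$ and $j(j-1)$. The RIP gives $f(t'K')\le1+\delta$, and Cauchy–Schwarz gives $f(MK')\ge MK'/Y$. Extrapolating to $j=(t'-1)K'$ yields

$$f(j)\le\lambda_+-\frac1z,\qquad z=\frac Y{K'},\quad\lambda_+=(1+\delta)\left(1+\frac1{M-t-1}\right). \tag{6}$$

For this $j$ and any $\beta\ge0$, the lower RIP inequality gives

$$\|\mathbf r-\beta\mathbf{Av}_W\|\ge\theta\|\mathbf x_U-\beta\mathbf v_W\|.$$

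Square, take expectations and apply (5) and (6). With $\lambda_-=(\theta-\epsilon_0)^2$, we obtain

$$z(1-\lambda_-z)-2\beta(t'-1)+\beta^2(t'-1)(\lambda_+-\lambda_--1/z)\ge0.$$

Since this holds for all $\beta\ge0$,

$$(1-\lambda_-z)\big((\lambda_+-\lambda_-)z-1\big)\ge t'-1\ge t-1,$$

with both factors positive. Their positivity forces $\bar\lambda=\lambda_-/\lambda_+<1/2$. The maximum of their product over $z$ is $1/(4\bar\lambda(1-\bar\lambda))-1$, so (2) gives $\bar\lambda\le\lambda^*$. But $\bar\lambda\to(1-\delta)/(1+\delta)>\lambda^*$ as $C\to\infty$ and $\epsilon_0\to0$. This proves (a).

For (b), count the compositions of $|\Lambda|$ and use $\binom{Cj}{j}\le(eC)^j$. The tree has at most $\sum_{i=0}^K(2eC)^i$ nodes. By (a), one of them is a set $\Lambda\subseteq T$ with $\|\mathbf x_{T\setminus\Lambda}\|\le\|\mathbf e\|/\epsilon_0$. Its residual norm is at most $(1+\sqrt2/\epsilon_0)\|\mathbf e\|$. As $\delta_{2K}\le\delta$, the output satisfies

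$$\|\hat{\mathbf x}-\mathbf x\|\le\frac{2+\sqrt2/\epsilon_0}{\sqrt{1-\delta}}\|\mathbf e\|.$$

Finally, choose $\mathbf\Phi$ with $\|\mathbf{\Phi u}\|^2=2\mathcal E(\mathbf u)/(1+\lambda^*)$, using Lemma 1(b). Then $\delta_{tK}\le\delta^*(t)$, and all entries of $\mathbf\Phi^\top\mathbf{\Phi x}$ are equal. For $n\ge(C+1)K$, unfavorable tie breaking leaves no correct atom among the first $CK$. □

*Theorem 2:* Assume Conjecture 1. For every rational $t\ge2$, there is a constant $\delta^\circ(t)<\delta^*(t)$ such that no randomized polynomial-time algorithm is robust at $(t,\delta^\circ(t))$. One may take

$$\delta^\circ(2)=0.744.$$

The conclusion holds even for $\mathbf x\in\{0,1\}^n$ and $m=O(K\log(n/K))=o(n)$.

*Proof:* Take the parameters of Lemma 1(a), and choose

$$\frac{1-\lambda}{1+\lambda}<\delta^\circ(t)<\delta^*(t).$$

For $t=2$, the left side is $0.74398\ldots$, so $0.744$ is admissible. Suppose that a polynomial-time algorithm is robust with noise tolerance $\eta$. We choose $H$ sufficiently large in terms of $t,\delta^\circ(t),\eta$, and then let $R\to\infty$.

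*1) The atoms.* Choose an integer $Q$ such that $qQ$ is an integer. Label the vertices of each part by distinct vectors in $\{0,1\}^d$, where $d=\lceil\log_2R\rceil$. Let $\Omega$ be the set of affine maps from $(\mathbb Z/Q\mathbb Z)^d$ to $\mathbb Z/Q\mathbb Z$, whose elements we identify with $0,\ldots,Q-1$. A random $\omega\in\Omega$ takes uniform, pairwise independent values on the labels, since any two labels differ by $\pm1$ in some coordinate.

The set $Z_0$ consists of equally many copies of every pair $(\pi,\omega)$, where $\pi$ is a part in layer $0$ and $\omega\in\Omega$. Its total size is $K/(4q)$.

Put $P=3K/(4H)$. The set $Z_1$ consists of $P/k^{h+1}$ copies of $\mathcal J_h$, for each $1\le h\le H$. We can choose $K$ polynomial in $R$ so that all copy numbers and $tK$ are integers. Write $\mathbf u^{(0)}$ for the restriction of $\mathbf u$ to $Z_0$, and $\mathbf u^{(h)}$ for its restriction to the copies of $\mathcal J_h$.

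Define $\mathbf D:\mathbb R^{\mathcal J_0}\to\mathbb R^{Z_0}$ by

$$D_{(\pi,\omega),v}=\mathbf 1\{v\in\pi\}\big(\mathbf 1\{\omega(v)<qQ\}-q\big).$$

Its columns are orthogonal and have squared norm $(1-q)K/(4k)$.

In the planted model, let $\mathbf x^{(0)}=q\mathbf 1+\mathbf{DX}_0$, and let $\mathbf x^{(h)}$ repeat $\mathbf X_h$ on every copy. This is a binary signal of the form required in Lemma 1(a), with $P$ ones in each layer $h\ge1$.

*2) Imitating the unknown signal.* For $h\ge1$, put $\ell_h=\langle\mathbf x^{(h)},\mathbf u^{(h)}\rangle/P$. For $0\le h<H$, let $\bar\ell_h$ be the mean of $\ell_{h+1},\ldots,\ell_H$. In particular, $\bar\ell_0=\ell(\mathbf u)$.

Let $\mathbf R_0=\mathbf D$, and for $h\ge1$ let $\mathbf R_h$ repeat a vector on every copy of $\mathcal J_h$. Define

$$\mathbf B_h\mathbf u=\frac1{(H-h)P}\sum_{h'>h}\mathbf R_h\mathbf M_{hh'}\mathbf R_{h'}^\top\mathbf u^{(h')}.$$

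These matrices are computable from the graph.

For a $tK$-sparse unit vector $\mathbf u$, the vector $\sqrt{k^{h'+1}/P}\,\mathbf R_{h'}^\top\mathbf u^{(h')}$ meets the conditions of Lemma 2 with $C_0=tK/P=4tH/3$. Also, $\|\mathbf R_h\|^2=O(P/k^{h+1})$ for fixed $H$. Consequently, with high probability,

$$\|\mathbf B_h\mathbf u-\bar\ell_h\mathbf w^{(h)}\|=o(1)\|\mathbf u\| \tag{7}$$

uniformly over $tK$-sparse $\mathbf u$.

*3) The matrix and measurements.* Equation (7) predicts a layer only from the layers above it. We assemble these predictions using the classical Helmert identity

$$\sum_{h=1}^{H-1}c_h(\ell_h-\bar\ell_h)^2=\sum_{h=1}^H\ell_h^2-H\bar\ell_0^2,\qquad c_h=\frac{H-h}{H-h+1}. \tag{8}$$

This is the usual update formula for a sum of squared deviations, applied one observation at a time. Set

$$\mathbf\Phi_0\mathbf u=\begin{bmatrix}
\langle\mathbf a,\mathbf u\rangle/\sqrt K\\
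\sqrt{b_0}\,(\mathbf u^{(0)}-\mathbf B_0\mathbf u)\\
\big(\sqrt{c_h/2}\,(\mathbf u^{(h)}-\mathbf B_h\mathbf u)\big)_{1\le h<H}\\
\big(\sqrt{(1-c_h)/2}\,\mathbf u^{(h)}\big)_{1\le h\le H}
\end{bmatrix},\qquad
\mathbf y_0=\begin{bmatrix}\sqrt K(a_0+3a_1)/4\\ \sqrt{b_0}\,q\mathbf 1\\ \mathbf 0\\ \mathbf 0\end{bmatrix}.$$

Neither definition uses the location of the clique. For $\mathbf u=\mathbf x$, all $\ell_h$ equal one. Thus (7) gives, for large $R$,

$$\|\mathbf\Phi_0\mathbf x-\mathbf y_0\|^2=\frac P2\sum_{h=1}^H\frac1{H-h+1}+o(K)\le\frac{1+\ln H}{H}K. \tag{9}$$

*4) The RIP constant.* For $1\le h<H$,

$$\|\mathbf u^{(h)}-\bar\ell_h\mathbf x^{(h)}\|^2=\|\mathbf u^{(h)}\|^2-P\ell_h^2+P(\ell_h-\bar\ell_h)^2.$$

Combining this with (7) and (8), we find for $tK$-sparse $\mathbf u$ that

$$\|\mathbf\Phi_0\mathbf u\|^2=\mathcal E(\mathbf u)+\frac12\sum_{h=1}^H\frac{P\ell_h^2}{H-h+1}+o(1)\|\mathbf u\|^2. \tag{10}$$

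By Lemma 1, this is at least $(\lambda-o(1))\|\mathbf u\|^2$.

For the upper bound, let $S$ consist of the correct atoms in the last $\lceil\sqrt H\rceil$ layers. By Cauchy–Schwarz, the middle term of (10) is at most

$$\tfrac12\|\mathbf u_S\|^2+\tfrac12H^{-1/2}\|\mathbf u\|^2.$$

Since $|S|=O(K/\sqrt H)$, both $\langle\mathbf a,\mathbf u_S\rangle/\sqrt K$ and $\sqrt K\,\ell(\mathbf u_S)$ are $O(H^{-1/4})\|\mathbf u\|$. So is $\langle\mathbf w,\mathbf u_S\rangle/\sqrt K$. Expanding (3) therefore gives

$$\mathcal E(\mathbf u)=\mathcal E(\mathbf u-\mathbf u_S)+\tfrac12\|\mathbf u_S\|^2+O(H^{-1/4})\|\mathbf u\|^2,$$

with a constant depending only on $t$. Applying Lemma 1 to $\mathbf u-\mathbf u_S$, we conclude that

$$\|\mathbf\Phi_0\mathbf u\|^2\le\big(1+O(H^{-1/4})+o(1)\big)\|\mathbf u\|^2.$$

Multiply $\mathbf\Phi_0$ and $\mathbf y_0$ by $\sqrt{2/(1+\lambda)}$. For large $H$, the RIP constant is below $\delta^\circ(t)$ by a fixed margin.

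Now multiply both by an independent matrix of random signs scaled by $1/\sqrt m$, with $m=O(K\log(n/K))$ rows. By the concentration and covering argument of [16], this preserves norms, to any prescribed constant relative accuracy, on a union of $\binom n{tK}$ subspaces of dimension $tK$ and on the noise vector, with high probability. Here $m=o(n)$, because $n/K\to\infty$. Rounding all entries to polynomial precision has a negligible effect.

We obtain $(\mathbf\Phi,\mathbf y)$ with $\delta_{tK}\le\delta^\circ(t)$. By (9), taking $H$ large also ensures $\|\mathbf y-\mathbf{\Phi x}\|\le\eta\sqrt K$.

*5) Detecting the clique.* Run the assumed algorithm with $\epsilon=\eta\sqrt K$, stopping it if it exceeds its polynomial time bound. Compute $\hat{\mathbf X}=\mathbf D^\dagger(\hat{\mathbf x}^{(0)}-q\mathbf 1)$. On a successful planted run,

$$\|\hat{\mathbf X}-\mathbf X_0\|^2\le\frac{4k}{(1-q)K}\cdot\frac K{900}<\frac k{100}.$$

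Choose a largest entry of $\hat{\mathbf X}$ in each part. Every wrong choice contributes at least $1/2$ to the squared error, so at most $k/50$ choices are wrong. For large $R$, the chosen vertices have edge density at least $0.9$.

In the null model, Hoeffding's inequality and a union bound show that, with high probability, no $k$ vertices have this density. Repeat the algorithm $R$ times and accept if such a set is found. This polynomial-time test has vanishing error, contradicting Conjecture 1. □

*Remark:* For the explicit parameters at $t=2$, the entries of $\mathbf\Phi_0^\top\mathbf y_0$ equal $0.2511\ldots$ on $Z_0$ and $0.2456\ldots$ on $Z_1$. Before compression, a gOMP step with $N=25K/4$ thus selects exactly $Z_0$, which contains a quarter of the support. Hardness lies in deciding which atoms of that list are correct.

## IV. Conclusions

For each rational $t\ge2$, we have found the sharp RIP bound for greedy selection with a list of linear length. Under the k-partite planted clique conjecture, there is a nonempty interval below this bound in which robust recovery takes only $2^{O(K)}$ least squares fits, yet has no polynomial-time algorithm.

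The hardness theorem does not cover algorithms that work only with vanishing relative noise. Nor does it determine the exact polynomial-time threshold. For $\delta_{2K}$, together with [5], it conditionally places that threshold between $1/\sqrt2$ and $0.744$, which excludes the selection bound $(7+4\sqrt2)/17$.

## Appendix A: Proof of Lemma 1

*Lower bound.* Put $(\varphi_0,\varphi_1)=(1/4,3/4)$ and $(q_0,q_1)=(q,0)$. For $\lambda<1/2$ and $\tau,\mu>0$, define

$$f_c=\tau a_c+b_cq_c,\qquad V_c=b_c(1-q_c)-\frac{(b_c-f_c)^2}{b_c-\lambda}.$$

We claim that the lower bound in (4) follows from

$$f_c^2\le\mu(b_c-\lambda)\le(b_c-f_c)^2\qquad(c=0,1), \tag{A.1}$$

$$\varphi_0V_0+\varphi_1V_1\ge\tau^2+(t-1)\mu. \tag{A.2}$$

The bound is immediate if $\ell(\mathbf u)=0$. Otherwise, scale so that $\ell(\mathbf u)=1$. Use sparsity and $\langle\mathbf a,\mathbf u\rangle^2/K\ge2\tau\langle\mathbf a,\mathbf u\rangle-\tau^2K$ to obtain

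$$\begin{aligned}\mathcal E(\mathbf u)-\lambda\|\mathbf u\|^2\ge{}&-(\tau^2+t\mu)K+\sum_cb_c\|\mathbf w_{Z_c}\|^2\\&+\sum_c\sum_{j\in Z_c}\Big[(b_c-\lambda)u_j^2+2(f_c-b_cx_j)u_j+\mu\mathbf 1\{u_j\ne0\}\Big].\end{aligned}$$

By (A.1), the bracket is nonnegative off $T$ and is at least $\mu-(b_c-f_c)^2/(b_c-\lambda)$ on $T$. Since $\|\mathbf w_{Z_c}\|^2=\varphi_c(1-q_c)K$, the claim follows from (A.2).

*Upper bound.* Define

$$(\alpha,\xi,\xi')=\frac{(a_0,\ b_0q,\ b_0(1-q))}{\sqrt{1-b_0}},\qquad\Delta=\frac38-\frac{b_0(1-q)}4,\qquad\Delta'=\Delta-\frac{\xi'^2}4.$$

We claim that the upper bound follows from

$$\alpha^2+\xi^2/\Delta\le1/t,\qquad\Delta'\ge4t^2\xi^2. \tag{A.3}$$

Write $\ell=\ell(\mathbf u)$ and $\sigma=\langle\mathbf a,\mathbf u\rangle/K$. Changing the sign of $\mathbf u$ if necessary, assume $\sigma\ge0$. Expansion of (3) gives

$$\mathcal E(\mathbf u)-\|\mathbf u\|^2=-K(\sigma^2+\Delta\ell^2)+\sum_j(2g_j\tilde u_j-\tilde u_j^2), \tag{A.4}$$

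where $\tilde u_j=\sqrt{1-b_c}\,u_j$ on $Z_c$, and

$$g_j=\begin{cases}\sigma/\sqrt t,&j\in Z_1,\\ \sigma\alpha+\ell\xi,&j\in Z_0\setminus T,\\ \sigma\alpha-\ell\xi',&j\in Z_0\cap T.\end{cases}$$

At most $tK$ summands are nonzero, and each is at most $g_j^2$.

Suppose $\ell\ge0$, and put $g=\max\{\sigma/\sqrt t,\sigma\alpha+\ell\xi\}$. On $Z_0\cap T$ we have $g_j^2\le\max\{g^2,\ell^2\xi'^2\}$. The sum in (A.4), divided by $K$, is therefore at most

$$\max\left\{tg^2,\ \ell^2\xi'^2/4+(t-1/4)g^2\right\}.$$

Cauchy–Schwarz and (A.3) give

$$tg^2\le\sigma^2+\Delta\ell^2,\qquad g^2\le(\sigma^2+\Delta'\ell^2)\left(\frac1t+\frac1{4t^2}\right).$$

Both entries of the maximum are thus at most $\sigma^2+\Delta\ell^2$.

Suppose $\ell<0$. The summands on $T\cap Z_1$ total at most $-\frac32a_1\sigma|\ell|K$. Elsewhere, $g_j^2\le\sigma^2/t+\ell^2\xi^2$, with an additional $\ell^2\xi'^2+2\sigma|\ell|\alpha\xi'$ on $T\cap Z_0$. The sum divided by $K$ is at most

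$$\sigma^2+\ell^2(t\xi^2+\xi'^2/4)+\tfrac12\sigma|\ell|(\alpha\xi'-3a_1).$$

By (A.3), $t\xi^2\le\Delta'$, $\alpha\le\sqrt2a_1$ and $\xi'^2<4\Delta<3/2$. Hence this expression is also at most $\sigma^2+\Delta\ell^2$, proving the claim.

*Parameters for general $t$.* Start with

$$\lambda=\lambda^*,\qquad\tau=\lambda/a_1,\qquad\mu=\lambda^2/(1/2-\lambda).$$

Then $f_1=V_1=\lambda$, and (2) gives $\tau^2+(t-1)\mu=\lambda$. Since $\lambda^*<1/4$, (A.1) holds for $c=1$. The lower-bound argument with $(\varphi_0,\varphi_1)=(0,1)$ proves the lower bound in part (b). Its upper bound holds because each of the two terms in (3) is at most $\|\mathbf u\|^2/2$.

For part (a), take a small $\varepsilon>0$ and set

$$b_0=\tfrac12+\varepsilon,\qquad a_0^2=\frac{(1-b_0)(1-\varepsilon^{3/2})}{t},\qquad q=\frac{\sqrt{\mu(b_0-\lambda)}-\tau a_0}{b_0}.$$

Then

$$f_0=\lambda(1+\varepsilon/\rho)+o(\varepsilon),\qquad\tau a_0=\lambda(1-\varepsilon)+o(\varepsilon).$$

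Thus $q$ is positive and of order $\varepsilon$, and

$$V_0=f_0+\tau a_0-\lambda-\frac{(f_0-\lambda)^2}{b_0-\lambda}=\lambda+\lambda\varepsilon(1/\rho-1)+o(\varepsilon).$$

As $\rho<1$, inequality (A.2) is strict for small $\varepsilon$. The left inequalities of (A.1) are equalities, and the right ones are strict.

Moreover, $\alpha^2=(1-\varepsilon^{3/2})/t$, $\xi^2=O(\varepsilon^2)$, $\Delta\to1/4$ and $\Delta'\to1/8$. Hence (A.3) holds. By continuity, we may choose $\varepsilon$ so that $q$ is rational. Increasing first $\mu$ and then $\lambda$ by sufficiently small amounts preserves (A.1) and (A.2), and gives $\lambda>\lambda^*$.

*Parameters for $t=2$.* Take

$$a_0=0.4654,\quad b_0=9/16,\quad q=1/25,\quad\lambda=0.1468,\quad\tau=0.292,\quad\mu=0.06036.$$

Then $f_0=0.1583968$ and $f_1=0.146$, and

$$f_0^2<0.025090<\mu(b_0-\lambda)<0.026,\qquad f_1^2=0.021316<\mu(b_1-\lambda)<0.022.$$

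Both $(b_c-f_c)^2$ exceed $0.12$, so (A.1) holds. Next, $V_0>0.1471$ and $V_1>0.14519$, giving

$$V_0/4+3V_1/4>0.14566>0.145624=\tau^2+\mu.$$

Finally, $\Delta=0.24$, $\alpha^2<0.49508$, $\xi^2<0.001158$ and $\Delta'>0.073$. These values verify (A.3). □

## Appendix B: Proof of Lemma 2

Put $r=h+1$ and $r'=h'+1$, and condition on the location of the clique. Write $\chi_J(i)=\prod_{v\in J}s_{iv}$.

Split each of the $r$ row groups into its planted and unplanted vertices. This divides the rows of $\mathbf M_{hh'}$ into $2^r$ blocks. The block indexed by $W_1\times\cdots\times W_r$ has Gram matrix

$$\Gamma_{JJ'}=\prod_{g=1}^r\Gamma^{(g)}_{JJ'},\qquad\Gamma^{(g)}_{JJ'}=\sum_{i\in W_g}\chi_J(i)\chi_{J'}(i).$$

It suffices to bound the contribution of each block by $o(k^{r+r'})$.

*The planted block.* Subtracting $\mathbf X_h\mathbf X_{h'}^\top$ removes precisely the entirely planted columns. If two remaining tuples have different sets of unplanted vertices, each $\Gamma^{(g)}_{JJ'}$ is a sum of $k$ independent signs. With high probability, all these sums are $O(\sqrt{k\log R})$.

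Each remaining tuple shares its set of unplanted vertices with at most $k^{r'-1}$ tuples. The contribution of this block is therefore at most

$$O(k\log R)^{r/2}\|\mathbf u\|_1^2+k^{r+r'-1}\|\mathbf u\|^2=o(k^{r+r'}).$$

*The other blocks.* Assume that $W_1$ is unplanted. Hoeffding's inequality gives, with high probability,

$$|\Gamma^{(g)}_{JJ'}|\le\beta=C_1\sqrt{kR\log R}\qquad(J\ne J'),$$

for a sufficiently large constant $C_1$. For planted $W_g$, the trivial bound $k$ suffices. The diagonal contributes at most $(kR)^r=o(k^{r+r'})$, since $r'>r$ and $\gamma r\le1/10$.

To bound the off-diagonal part $\mathbf\Gamma^\circ$, put $L=\lfloor k^{1/4}\rfloor$. Call a sequence $J_1,\ldots,J_{2L}$ *fresh* if every tuple has a vertex absent from all earlier tuples. For a fresh sequence, the variables $\chi_{J_l}(i)$, with $i\in W_1$, are independent signs. They are also independent of $\mathbf\Gamma^{(2)},\ldots,\mathbf\Gamma^{(r)}$.

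Condition on these latter matrices satisfying the preceding bound. For fixed signs $\sigma_l$, the quantity

$$\Sigma=\sum_{l\le L<l'}\sigma_l\sigma_{l'}\Gamma^\circ_{J_lJ_{l'}}$$

is a sum over $i\in W_1$ of independent centered terms. Each has magnitude at most $L^2\beta^{r-1}$ and variance at most $L^2\beta^{2r-2}$.

There are $\exp(O(L\log R))$ choices of sequences and signs, and $L^3\log R=o(kR)$. Bernstein's inequality and a union bound give, with high probability,

$$|\Sigma|=O(L^{3/2}\beta^r) \tag{B.1}$$

for all fresh sequences and all signs.

Fix a graph with these properties and an admissible $\mathbf u\ne\mathbf 0$. As in Maurey's sampling method, draw the $J_l$ independently with probabilities $|u_J|/\|\mathbf u\|_1$, and take $\sigma_l=\operatorname{sgn}u_{J_l}$. Then

$$\mathbb E\Sigma=L^2\,\mathbf u^\top\mathbf\Gamma^\circ\mathbf u/\|\mathbf u\|_1^2.$$

At each draw, at most $(2L)^{r'}$ tuples use only previously seen vertices. Since $\|\mathbf u\|\le1$, Cauchy–Schwarz shows that the sequence fails to be fresh with probability at most $(2L)^{1+r'/2}/\|\mathbf u\|_1$. In that event, $|\Sigma|\le L^2\beta^r$. Together with (B.1) and $r'\ge2$, this gives

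$$|\mathbf u^\top\mathbf\Gamma^\circ\mathbf u|=O(\beta^r)\left(L^{-1/2}\|\mathbf u\|_1^2+L^{1+r'/2}\|\mathbf u\|_1\right)=O(\beta^rk^{r'-1/8}).$$

Finally, $(\beta/k)^r=O(R^{1/20}(\log R)^{r/2})=o(k^{1/8})$. The last bound is therefore $o(k^{r+r'})$, as required. □
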